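# On the Arithmetic Complexity of Learning Multiplicity Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove unconditional lower bounds for the number of arithmetic operations needed to learn a Multiplicity Automaton (MA) of size $s$ over $\mathbb R$ or $\mathbb C$ from membership and equivalence queries. The learner may be randomized. It asks polynomially many queries, and its hypotheses are explicitly written automata.

Over two letters, with hypotheses of polynomial size and counterexamples of length $O(\log s)$, every learner needs $\tilde\Omega(s^{5/2})$ operations, and every learner that asks $\tilde O(s^2)$ queries needs $\tilde\Omega(s^3)$. Over an alphabet larger than the target and the hypotheses, $\Omega(s^3)$ operations are needed even with counterexamples of constant length. In their respective settings, the last two bounds match the algorithm of Bisht, Bshouty and Mazzawi up to a polylogarithmic factor and a constant factor.

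## 1 Introduction

Multiplicity Automata are learnable in polynomial time from membership and equivalence queries [4, 3]. Bisht, Bshouty and Mazzawi [5] asked how much of each resource this takes. Let $s$ be the size of the target, $\Sigma$ the alphabet and $m$ the length of the longest counterexample. Their algorithm asks $s+1$ equivalence queries and $O((|\Sigma|+\log m)s^2)$ membership queries, uses hypotheses of size at most $s$, and performs $O(ms^3)$ arithmetic operations [5, Theorem 3]. They also prove that $\Omega(|\Sigma|s^2)$ queries are necessary.

For arithmetic operations they give an argument for optimality, but no matching lower bound. They compare $ms^3$ with the cost of evaluating the target on all the counterexamples, and note that the available techniques yield only bounds linear in the number of variables. Over a fixed alphabet there are $O(s^2)$ variables. The comparison does not settle the question, because $s$ strings over a fixed alphabet can be evaluated together with $O(m)$ matrix products, each costing $O(s^{2.38})$ operations [10]. So it was possible that fast matrix multiplication reduces the exponent 3.

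We show that it cannot do so for a learner with a nearly optimal number of queries, or for any learner over a sufficiently large alphabet. Our results are over $\mathbb R$ and $\mathbb C$, for learners that ask polynomially many queries and write their hypotheses as MA, or as the Extended MA of [5].

1. **Large Alphabets:** If the alphabet is larger than the target and the hypotheses, then $\Omega(s^3)$ operations are needed with counterexamples of constant length (Theorem 1). This matches [5] up to a constant factor.
2. **Queries versus Operations:** Over two letters, with hypotheses of polynomial size and $m=O(\log s)$, a learner limited to $Q\ge s^2$ queries needs $\tilde\Omega(s^5/Q)$ operations (Theorem 2). For such $m$, the algorithm of [5] is therefore optimal up to a polylogarithmic factor among learners that ask $\tilde O(s^2)$ queries.
3. **Separation from Matrix Multiplication:** In the setting of item 2, $\tilde\Omega(s^{5/2})$ operations are needed for every polynomial $Q$ (Theorem 2). By contrast, a learner that is told the rows and columns of a non-singular $s\times s$ Hankel block needs only $O(s^{2.38})$ operations [5, Theorem 1].

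To our knowledge, no lower bound superlinear in the number of variables was known for this problem. We do not determine the dependence on $m$.

The proofs use the interaction with the teacher. The target is revealed in $\tilde\Omega(s)$ stages, each of which contains a new rank-one term. To represent this term with few states, the learner must divide by a quantity that vanishes when the term is removed. We then show that all such quantities are expensive, whatever was computed in earlier stages. In this way the same $O(s^2)$ variables are paid for in every stage.

Counting algebraically independent elements is a classical method [7, Chapter 5], and it is used for query lower bounds in [5, 14]. The closest work we know gives lower bounds for dynamic algebraic problems [12], dynamic rank [11] and online matrix-vector multiplication [9]. In those problems the values to be computed are prescribed. A learner chooses its own representation, and membership queries give it values of the target at no arithmetic cost. Most of our work goes into these two freedoms. Forcing many stages by hiding parts of the target is a standard idea; see [2, 6].

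## 2 Preliminaries

### 2.1 Concept Classes

Until Section 6, the field $\mathcal F$ is $\mathbb R$ or $\mathbb C$. Vectors are rows, and $D_\mu$ is the diagonal matrix with diagonal $\mu$. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log s$.

An *MA* of size $s$ consists of vectors $\beta,\gamma\in\mathcal F^s$ and $s\times s$ matrices $\Lambda^{(\sigma)}$, $\sigma\in\Sigma$. It computes
$$f(w_1\cdots w_n)=\beta\Lambda^{(w_1)}\cdots\Lambda^{(w_n)}\gamma^T .$$
An *Extended MA* (EMA) [5] has one more $s\times s$ matrix, which is applied after every letter.

### 2.2 The Learning Model

We use exact learning [1]. A membership query on $w$ returns $f(w)$. An equivalence query on $h$ returns *yes*, or a pair $(w,f(w))$ with $h(w)\ne f(w)$. We count the output of the learner as its last equivalence query.

The learner keeps field elements in registers. A register holds one of the following:

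- a constant from a countable subfield $\mathcal F_0$ that is fixed with the learner;
- a value returned by the teacher;
- the sum, difference, product or quotient of two earlier registers.

Each register of the third kind costs one *arithmetic operation*. A hypothesis is an MA or EMA whose entries are copied from registers. Everything else is free. In particular, the choice of the next step may depend in an arbitrary way on coin tosses and on all the values seen so far.

An *$(s,m,Q,S)$-learner* outputs a correct hypothesis with probability at least $2/3$, for every target of size at most $s$ and every teacher. As long as it has received no counterexample longer than $m$, it asks at most $Q$ queries and its hypotheses have size at most $S$.

Such a learner *needs $A$ operations* if, for some target of size at most $s$ and some teacher, with probability at least $1/2$ it performs at least $A$ operations before receiving any counterexample longer than $m$.

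### 2.3 Two Algebraic Tools

Let $L$ be a field of rational functions of characteristic zero, and let $\nabla$ be the gradient with respect to some of its variables. We use the following part of the Jacobian criterion.

**Fact 1.** *If $y\in L$ is algebraic over $\mathbb Q(y_1,\dots,y_n)\subseteq L$, then $\nabla y$ is an $L$-linear combination of $\nabla y_1,\dots,\nabla y_n$.*

*Proof.* Let $P$ be the minimal polynomial of $y$. Differentiate $P(y)=0$. The gradients of the coefficients of $P$ lie in the span of the $\nabla y_i$, and $P'(y)\ne0$. ■

An *array* is a tuple, of some fixed length, of $r\times r$ matrices. Its *weight* is the number of positions $(a,b)$ at which at least one of the matrices is nonzero. Diagonal matrices act on an array by multiplying each of its members. We use the same symbol for a linear space and for its span over an extension field.

**Lemma 1.** *Let $Z$ and $\mathcal S$ be linear spaces of arrays over a field $E$. Suppose every nonzero array in $Z$ has weight greater than $\dim\mathcal S$. If $\mu,\lambda$ are vectors of independent variables over $E$, then $D_\mu ZD_\lambda\cap\mathcal S=0$ over $E(\mu,\lambda)$.*

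*Proof.* The inverses of the variables are again independent variables, so it suffices to show $Z\cap D_\mu\mathcal SD_\lambda=0$.

Order the positions by the distinct numbers $a+rb$, and refine this to an order of all the coordinates. Choose a basis $B_1,\dots,B_T$ of $\mathcal S$ whose first nonzero coordinates are distinct. Suppose that of $B_j$ is at position $(a_j,b_j)$.

Substitute $\mu_a=x^a$ and $\lambda_b=x^{rb}$. Then $x^{-a_j-rb_j}D_\mu B_jD_\lambda$ is polynomial in $x$. Its value $B_j^0$ at $x=0$ is the restriction of $B_j$ to position $(a_j,b_j)$. The arrays $B_j^0$ are independent, and their combinations have weight at most $T$. Hence they remain independent together with a basis of $Z$. A minor that witnesses this was nonzero before the substitutions as well. ■

## 3 The Teacher and Its Analysis

In this section we reduce both lower bounds to a statement about algebraic independence.

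### 3.1 The Targets

A *variable* will mean a member of a fixed set of elements of $\mathcal F$ that are algebraically independent over $\mathcal F_0$. Such sets of every finite size exist, since $\mathcal F_0$ is countable.

Let $\pi_1,\dots,\pi_g$ be distinct *keys* from a set $\Pi$ of strings of length $\kappa$. Let $U$ be a set of more than $S$ strings of length $d/2$. For $w\in UU$ write
$$\langle\tau,w,\tau'\rangle=\pi_\tau\, w\,\pi_{\tau'} .$$
This string has *index* $\max(\tau,\tau')$, and it is *diagonal* if $\tau=\tau'$. Let $W_t$ be the set of these strings of index at most $t$.

The target has some shared variables. For each $t\le g$ it also has two tuples of variables $z_t,\theta_t$ and a single variable $\xi_t$. Let $K_0$ be the extension of $\mathcal F_0$ by the shared variables, and put
$$L_t=K_{t-1}(z_t),\qquad K_t=L_t(\theta_t,\xi_t).$$
The target is zero outside $W_g$. For $x=\langle\tau,uv,\tau'\rangle$ with $u,v\in U$,
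$$f(x)=\begin{cases}\bar f(x)+\xi_\tau\,p_\tau(u)\,q_\tau(v)&\text{if }\tau=\tau',\\ \bar f(x)&\text{otherwise.}\end{cases}\tag{1}$$
Here $\bar f(x)$ is a polynomial in the shared variables, $z_\tau$ and $z_{\tau'}$. It depends only on the triple $(\tau,uv,\tau')$ and not on the keys. The $p_\tau(u)$, $u\in U$, are distinct monomials in $\theta_\tau$, and so are the $q_\tau(v)$, $v\in U$.

**Fact 2.** *Suppose that for all $w\in\Sigma^d$,*
$$[f(\pi_\tau w\pi_{\tau'})]_{\tau,\tau'}=P\Lambda_1^{(w_1)}\cdots\Lambda_d^{(w_d)}P',$$
*where the $\Lambda_i^{(\sigma)}$ are $b\times b$ matrices. Then $f$ has an MA of size $2\kappa g+(d+1)b$.*

*Proof.* Let $\Delta_i^{(\sigma)}$ be the diagonal 0-1 matrix whose $\tau$th entry is 1 when the $i$th letter of $\pi_\tau$ is $\sigma$. Put $\Delta(y)=\prod_i\Delta_i^{(y_i)}$. For $|y|=|y'|=\kappa$ and $|w|=d$,
$$f(ywy')=\mathbf 1\,\Delta(y)\,P\Lambda_1^{(w_1)}\cdots\Lambda_d^{(w_d)}P'\,\Delta(y')\,\mathbf 1^T .$$
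Absorb $P$ and $P'$ into the neighboring diagonal factors. Use one layer of states for each of the $2\kappa+d+1$ cuts of the string. Strings of other lengths get the value 0. ■

### 3.2 The Teacher

The keys are chosen uniformly at random, subject to being distinct. The teacher answers membership queries truthfully and starts in stage 0. In stage $t$ it answers a hypothesis $h$ as follows.

- If $h$ differs from $f$ on $W_t$, it returns the first such string in a fixed order of the triples.
- Otherwise stage $t$ is *completed*. If $t<g$, it starts stage $t+1$ and returns the first diagonal string of index $t+1$.

After stage $g$ is completed, or if the prescribed string is not a counterexample, it continues in any valid way.

A run is *regular* if no membership query of a stage $t$ begins or ends with a key $\pi_\tau$, $\tau>t$. In a regular run all the registers lie in $K_t$ until the end of stage $t$, and so do all the values of the hypotheses. A diagonal string of index $t+1$ has its value outside $K_t$. Therefore the prescribed string is a counterexample, and a regular run with a correct output completes all the stages.

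**Fact 3.** *If $|\Pi|\ge25gQ$, then there are keys for which, with probability at least $1/2$, the run is regular and completes all the stages.*

*Proof.* Consider a second experiment, stopped after $Q$ queries, in which membership queries outside $W_t$ are answered by 0 during stage $t$. The two experiments agree until the first query that violates regularity.

In the second experiment, everything the learner does through stage $t$ is determined by its coins and by $\pi_1,\dots,\pi_t$. Given these, each later key is uniform among $|\Pi|-t$ strings. So each query violates regularity with probability at most $2g/(|\Pi|-g)$, and some query does with probability at most $1/12$. The output is wrong with probability at most $1/3$. Now fix the keys by averaging. ■

### 3.3 The Cost of a Stage

Fix $t\ge1$. Regard the elements of $K_t$ as rational functions of $\xi_t$ over $L_t(\theta_t)$. Let $\mathcal O$ be the ring of those that have no pole at $\xi_t=0$ and whose value there lies in $L_t$. Denote this value by $\varphi(y)$. Then $\varphi:\mathcal O\to L_t$ is a homomorphism, and $y$ is invertible in $\mathcal O$ whenever $\varphi(y)\neq0$.

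In a regular run, the registers of earlier stages and all the answers of stage $t$ belong to $\mathcal O$. We first show that the learner has to leave this ring.

**Lemma 2.** *An MA or EMA of size at most $S$ that agrees with $f$ on $W_t$ has an entry outside $\mathcal O$.*

*Proof.* Suppose all its entries are in $\mathcal O$. Cutting each string $\pi_tuv\pi_t$ between $u$ and $v$ gives a factorization
$$[f(\langle t,uv,t\rangle)]_{u,v\in U}=FR$$
over $\mathcal O$, with inner dimension at most $S$. Expand $F=F_0+\xi_tF_1+\cdots$ and $R=R_0+\xi_tR_1+\cdots$. The matrices $F_0$ and $R_0$ are over $L_t$. Comparing the coefficients of $\xi_t$ with (1) gives
$$p^Tq=F_0R_1+F_1R_0,\qquad\text{where } p=(p_t(u))_u,\ \ q=(q_t(v))_v .$$
Since $|U|>S$, there are nonzero vectors $y,y'$ over $L_t$ with $yF_0=0$ and $R_0y'^T=0$. Hence $(yp^T)(qy'^T)=0$. This is impossible, because distinct monomials in $\theta_t$ are linearly independent over $L_t$. ■

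We call $\bar f$ *$(n,T)$-independent* if the following holds for every $t$, every set $W$ of at most $n$ strings of index $t$, and every set $C\subseteq K_{t-1}$ of at most $T$ elements: the values of $\bar f$ on the diagonal strings of $W$ are algebraically independent over the field generated by $C$ and the values of $\bar f$ on the other strings of $W$.

The elements of $C$ are arbitrary. This accounts for any amount of work done in earlier stages.

Let $A_t$ be the number of operations in stage $t$. Let $Q_t$ be the number of values received in it, including the counterexample that starts it. Then $\sum_tQ_t\le Q$.

**Lemma 3.** *If $\bar f$ is $(n,T)$-independent, then every completed stage $t\ge1$ of a regular run satisfies*
$$2A_t>T\qquad\text{or}\qquad\min(2A_t,Q_t)>n .$$

*Proof.* Suppose both inequalities fail. Call an operand of an operation of stage $t$ a *source* if it is not itself the result of an operation of stage $t$. There are at most $2A_t$ sources. Each lies in $K_{t-1}$, or is the value of $f$ on a string of index $t$. So the sources consist of a set $C\subseteq K_{t-1}$ with $|C|\le T$, and the values on a set $W$ of strings of index $t$ with $|W|\le n$. Let $\mathbf y$ be the list of the sources.

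By Lemma 2, the stage contains a division by a nonzero $y\in\mathcal O$ with $\varphi(y)=0$. Take the first one. By induction on the preceding operations, $y=P(\mathbf y)/P'(\mathbf y)$ for integer polynomials $P,P'$ with $\varphi(P'(\mathbf y))\ne0$. Therefore
$$P(\mathbf y)\ne0\qquad\text{and}\qquad P(\varphi(\mathbf y))=0 .$$

The map $\varphi$ replaces $f(x)$ by $\bar f(x)$ for the diagonal strings $x\in W$, and fixes all the other sources. Substitute those other sources into $P$. The resulting polynomial vanishes at algebraically independent elements, so it is the zero polynomial. Then $P(\mathbf y)=0$, a contradiction. ■

We will prove independence with Fact 1. Let $\mathcal S$ be the span of the gradients of the elements of $C$. It is defined over $K_{t-1}$ and has dimension at most $T$. It suffices to show that, for $\alpha\in L_t^W$,
$$\sum_{x\in W}\alpha_x\nabla\bar f(x)\in\mathcal S\quad\Longrightarrow\quad\alpha_x=0\text{ for every diagonal }x\in W.\tag{2}$$
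Indeed, if independence fails, then some diagonal value is algebraic over the field generated by $C$ and the remaining values. Fact 1 then gives an $\alpha$ that violates (2).

## 4 An Optimal Bound for Large Alphabets

In this section we prove

**Theorem 1.** *Fix an integer $c\ge1$ and let $m=2c+6$. Suppose $s\le|\Sigma|$, $S<|\Sigma|$ and $Q\le|\Sigma|^c$. Then every $(s,m,Q,S)$-learner over $\mathbb R$ or $\mathbb C$ needs $\Omega(s^3)$ arithmetic operations. The implied constant depends only on $c$.*

For $|\Sigma|>s$ and large $s$, the algorithm of [5] satisfies these conditions with $c=4$, and it performs $O(s^3)$ operations. So the bound is tight.

*Proof.* Assume $s$ is large. Take $\kappa=c+2$, $\Pi=\Sigma^\kappa$, $U=\Sigma$ and $d=2$. Let $g=r$ be the largest even integer that is at most $s/(2\kappa+6)$. Then $|\Pi|\ge25gQ$, and the strings of $W_g$ have length $m$.

The shared variables are the entries of an $r\times r$ matrix $N$. The tuple $z_\tau$ consists of $r$-vectors $\mu_{\tau,a}$ and $\lambda_{\tau,a}$ for all $a\in\Sigma$. The monomials $p_\tau(a)$ and $q_\tau(a)$ are distinct single variables. Define
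$$\bar f(\langle\tau,ab,\tau'\rangle)=\mu_{\tau,a}N\lambda_{\tau',b}^T .$$
Between the letters $a$ and $b$ it is enough to keep $\mu_{\tau,a}N\in\mathcal F^r$ and $\xi_\tau p_\tau(a)e_\tau\in\mathcal F^g$, where $e_\tau$ is a unit vector. By Fact 2, $f$ has size at most $2\kappa r+6r\le s$.

*Claim.* $\bar f$ is $(r^2/4,\,r^2/4)$-independent.

*Proof of Claim.* Take gradients with respect to $N$ and $z_t$, and let $\alpha$ satisfy the left side of (2). Write $\alpha_{\tau a,\tau'b}$ for the coefficient of $\langle\tau,ab,\tau'\rangle$, with the value 0 outside $W$. The elements of $C$ do not depend on $z_t$, and $N$ is non-singular. So the derivatives with respect to $\mu_{t,a}$ and $\lambda_{t,b}$ give
$$\sum_{\tau',b}\alpha_{ta,\tau'b}\,\lambda_{\tau',b}=0\ \ \text{for all }a,\qquad \sum_{\tau,a}\alpha_{\tau a,tb}\,\mu_{\tau,a}=0\ \ \text{for all }b.\tag{3}$$

Any $r$ of the vectors in one of these sums are independent. Hence a sum with a nonzero coefficient has more than $r$ of them. (This degree condition is familiar from low-rank matrix completion [13].) It follows that the nonzero coefficients $\alpha_{ta,tb}$ have $(a,b)\in I\times J$ for some sets with $|I|,|J|\le r/2$.

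The derivative with respect to $N$ is $\sum\alpha_{\tau a,\tau'b}\,\mu_{\tau,a}^T\lambda_{\tau',b}$. Every term has $\tau=t$ or $\tau'=t$. By (3), the terms with $\tau=t$ add up to zero, and so do those with $\tau'=t$. Inclusion and exclusion give
$$\sum_{a\in I,\,b\in J}\alpha_{ta,tb}\,\mu_{t,a}^T\lambda_{t,b}\in\mathcal S,$$
where we identify $\mathcal S$ with a space of $r\times r$ matrices.

It remains to show that the matrices $\mu_{t,a}^T\lambda_{t,b}$, $(a,b)\in I\times J$, are independent modulo $\mathcal S$. Since $\mathcal S$ does not depend on $z_t$, we may check this after a substitution for $z_t$. Number the elements of $I$, and those of $J$, consecutively from 0. For new variable vectors $\mu,\lambda$, substitute
$$\mu_{t,a}=(1^a,2^a,\dots,r^a)D_\mu,\qquad\lambda_{t,b}=(1^b,2^b,\dots,r^b)D_\lambda .$$
A nontrivial combination now has the form $D_\mu HD_\lambda$, where $H$ is the table of values on $\{1,\dots,r\}^2$ of a nonzero polynomial of degree less than $r/2$ in each variable. Such a table has more than $r^2/4$ nonzero entries. Lemma 1 proves the claim. ■

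By Lemma 3, each of the $r$ stages takes more than $r^2/8$ operations. Fact 3 completes the proof. ■

## 5 An Almost Optimal Bound for Two Letters

The target of Section 4 has $\Omega(s^3)$ variables. Over two letters only $O(s^2)$ are available, and we prove

**Theorem 2.** *Fix an integer $c\ge1$ and let $|\Sigma|\ge2$. There is $m=O(\log s)$ such that every $(s,m,Q,S)$-learner over $\mathbb R$ or $\mathbb C$ with $Q,S\le s^c$ needs*
$$\Omega\left(\Big(\frac{s}{\log s}\Big)^{5/2}+\min\left\{\frac{s^3}{\log^3s},\ \frac{s^5}{Q\log^5s}\right\}\right)$$
*arithmetic operations. The implied constants depend only on $c$.*

For this $m$ and two letters, the algorithm of [5] asks $O(s^2\log\log s)$ queries and performs $O(s^3\log s)$ operations. So the bound is tight up to a polylogarithmic factor for learners that ask $\tilde O(s^2)$ queries.

### 5.1 The Target

Assume $s$ is large, and let $0,1$ be two of the letters. With logarithms to base 2, set
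$$\kappa=\lceil(c+2)\log s\rceil,\qquad d=2(\lfloor c\log s\rfloor+1),\qquad m=2\kappa+d .$$
Take $\Pi=\{0,1\}^\kappa$ and $U=\{0,1\}^{d/2}$. Let $r$ be the largest multiple of 4 that is at most $s/(\kappa+5d+5)$, and let $g=r/4$. Then $r=\Theta(s/\log s)$, $|U|>S$ and $|\Pi|\ge25gQ$.

The shared variables form diagonal $r\times r$ matrices $X_1,\dots,X_d,Y_1,\dots,Y_d$, and full $r\times r$ matrices $N_0^j,\dots,N_d^j$ for $j=1,2$. Throughout, the superscript $j$ is an index. The tuple $z_\tau$ consists of four $r$-vectors $\mu_\tau^1,\lambda_\tau^1,\mu_\tau^2,\lambda_\tau^2$. Define
$$\bar f(\langle\tau,w,\tau'\rangle)=\sum_{j=1}^2\sum_{i=0}^d\mu_\tau^j\,X_1^{w_1}\cdots X_i^{w_i}\,N_i^j\,Y_{i+1}^{w_{i+1}}\cdots Y_d^{w_d}\,(\lambda_{\tau'}^j)^T,$$
$$p_\tau(u)=\prod_{i\le d/2}\theta_{\tau,i}^{u_i},\qquad q_\tau(v)=\prod_{i\le d/2}\theta_{\tau,d/2+i}^{v_i}.$$

**Fact 4.** *The function $f$ of (1) has an MA of size at most $s$.*

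*Proof.* After reading $w_1\cdots w_i$, keep the $g$-vector $\xi_\tau\theta_{\tau,1}^{w_1}\cdots\theta_{\tau,i}^{w_i}e_\tau$. For $j=1,2$, also keep the $r$-vectors given by
$$F_0^j=\mu_\tau^j,\quad F_i^j=F_{i-1}^jX_i^{w_i},\qquad J_0^j=F_0^jN_0^j,\quad J_i^j=J_{i-1}^jY_i^{w_i}+F_i^jN_i^j .$$
Each update is a linear map determined by $i$ and $w_i$. Any other letter acts as zero. The value $f(\langle\tau,w,\tau'\rangle)$ is $\sum_jJ_d^j(\lambda_{\tau'}^j)^T$ plus coordinate $\tau'$ of the $g$-vector. By Fact 2 the size is $2\kappa g+(d+1)(4r+g)\le s$. ■

### 5.2 Independence

We take gradients with respect to the matrices $N_i^j$ only. For a coefficient vector $\alpha$ on triples $(\tau,w,\tau')$, the $N^j$-part of $\sum_x\alpha_x\nabla\bar f(x)$ is the array $G^j(\alpha)$ whose $i$th matrix is
$$G_i^j(\alpha)=\sum_{\tau,w,\tau'}\alpha_{\tau,w,\tau'}\,\big(\mu_\tau^jX_1^{w_1}\cdots X_i^{w_i}\big)^T\big(\lambda_{\tau'}^jY_{i+1}^{w_{i+1}}\cdots Y_d^{w_d}\big).\tag{4}$$
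We call the two vectors in a term its *left* and *right vectors at cut $i$*.

**Lemma 4.** *Let $\tau$ and $\tau'$ range over at most $r/2$ labels, each with its own variable vectors. Let $\alpha\neq0$ have entries in any extension field, with at most $r^2/8$ of them nonzero. Then $G^j(\alpha)$ has weight greater than $r^2/4$.*

*Proof.* Fix a cut $i$. The $a$th coordinates of distinct left vectors are distinct monomials, in variables that occur in no other coordinate. So the terms in the expansion of any square minor of these vectors are distinct monomials, and the minor is nonzero. Therefore a nontrivial combination of at most $r/2$ distinct left vectors has more than $r/2$ nonzero coordinates. The same holds for right vectors.

At cut $i$, divide the support of $\alpha$ into classes according to $(\tau,w_1\cdots w_i)$. Call a class *small* if it has at most $r/2$ members. At cut $d$ all the classes are small. Let $i$ be the first cut that has a small class.

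There are at most $r/2$ classes at this cut. For $i=0$ this is the bound on the number of labels. For $i>0$, no class at cut $i-1$ is small, so there are fewer than $r/4$ of them, and each splits into at most two.

Group (4) by classes, as $G_i^j(\alpha)=\sum_B\ell_B^T\rho_B$. Here $\ell_B$ is the left vector of the class $B$, and $\rho_B$ is a nontrivial combination of $|B|$ distinct right vectors. For a small class, $\rho_B$ has more than $r/2$ nonzero coordinates. Each corresponding column of $G_i^j(\alpha)$ is a nontrivial combination of at most $r/2$ left vectors, so it has more than $r/2$ nonzero entries. ■

Lemmas 1 and 4 would prove (2) if all the strings of $W$ were diagonal. The other strings contain a new vector on one side only, and they are the reason for the two summands in $\bar f$. The first summand confines $\alpha$ to a space of small dimension. On that space, the contribution of the non-diagonal strings to the second summand can be absorbed into $\mathcal S$.

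**Lemma 5.** *For every integer $k$ with $1\le k\le r/4$, the function $\bar f$ is $\big(r^2/(8k),\ kr/12\big)$-independent.*

*Proof.* Fix $t$, $W$ and $C$, with $|W|\le r^2/(8k)$ and $|C|\le T=kr/12$. Let $\mathcal S^j$ be the projection of $\mathcal S$ to the $N^j$-coordinates. Put $E=K_{t-1}(\mu_t^1,\lambda_t^1)$ and
$$V=\{\alpha\in E^W: G^1(\alpha)\in\mathcal S^1\}.$$

*Claim.* $\dim V\le T/k$.

*Proof of Claim.* Make $k$ copies of $W$. In the $l$th copy replace the label $t$ by a new label $t_l$, with new variable vectors. The copies are disjoint, because every triple of $W$ contains $t$.

The space $\mathcal S^1$ is defined over $K_{t-1}$, so renaming the variables does not change it. Hence each copy supports a space of dimension $\dim V$ that $G^1$ maps into $\mathcal S^1$. The direct sum of these spaces is supported on at most $k|W|\le r^2/8$ triples, which use at most $g+k\le r/2$ labels. By Lemma 4, $G^1$ is injective on it. Thus $k\dim V\le\dim\mathcal S^1\le T$. ■

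Now write $\mu=\mu_t^2$ and $\lambda=\lambda_t^2$. These are independent variables over $E$, and $L_t=E(\mu,\lambda)$. Split $W$ into the diagonal strings, those with $\tau=t>\tau'$, and those with $\tau<t=\tau'$. This gives
$$G^2(\alpha)=D_\mu H_0(\alpha)D_\lambda+D_\mu H_1(\alpha)+H_2(\alpha)D_\lambda,\tag{5}$$
where $H_0,H_1,H_2$ are linear maps defined over $K_{t-1}$. By Lemma 4, $H_0(\alpha)$ has weight greater than $r^2/4$ whenever $\alpha$ is nonzero on some diagonal string.

For each $\alpha$ in a basis of $V$, split the array $H_1(\alpha)$ into $r$ arrays, where the $a$th keeps only row $a$ of every matrix. Split $H_2(\alpha)$ in the same way by columns. Let $\mathcal S'$ be the span of $\mathcal S^2$ and all these arrays. It is defined over $E$, and
$$\dim\mathcal S'\le T+\frac{2rT}{k}\le\frac{r^2}{48}+\frac{r^2}{6}<\frac{r^2}{4}.$$
For every $\alpha$ in the $L_t$-span of $V$, the last two terms of (5) lie in $\mathcal S'$.

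Let $\alpha\in L_t^W$ satisfy the left side of (2). Then $G^1(\alpha)\in\mathcal S^1$. This is a linear condition over $E$, so $\alpha$ lies in the $L_t$-span of $V$. Also $G^2(\alpha)\in\mathcal S^2$, so (5) gives $D_\mu H_0(\alpha)D_\lambda\in\mathcal S'$. By Lemma 1 with $Z=H_0(E^W)$, we get $H_0(\alpha)=0$. Hence $\alpha$ vanishes on the diagonal strings. ■

### 5.3 The Complexity

*Proof of Theorem 2.* Fix the keys given by Fact 3, and consider a regular run that completes all $g=r/4$ stages. By Lemmas 3 and 5, for every stage $t\geq1$ and every integer $k$ with $1\le k\le r/4$,
$$A_t>\frac{kr}{24}\qquad\text{or}\qquad\min(2A_t,Q_t)>\frac{r^2}{8k}.\tag{6}$$

First take $k=\lfloor\sqrt r\rfloor$. Both alternatives give $A_t=\Omega(r^{3/2})$, so the total is $\Omega(r^{5/2})$.

Next take $k=\min\{r/4,\lfloor r^3/(64Q)\rfloor\}$. If $k=0$, then $r^5/Q=O(r^2)$ and the first bound suffices. Otherwise, at least $g/2$ stages satisfy
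$$Q_t\le\frac{2Q}{g}=\frac{8Q}{r}\le\frac{r^2}{8k}.$$
In these stages the first alternative of (6) holds. Their total cost is at least
$$\frac r8\cdot\frac{kr}{24}=\Omega\big(\min\{r^3,\ r^5/Q\}\big).$$
Since $r=\Theta(s/\log s)$, the theorem follows. ■

## 6 Other Fields and Open Problems

Over $\mathbb Q$ the model of Section 2.2 is too generous, since the learner could load every number it wants as a constant. The bounds hold again if the learner can inspect field elements only by testing for zero.

**Theorem 3.** *Theorems 1 and 2 hold over every field $\mathcal F$ of characteristic zero, with arbitrary constants from $\mathcal F$, for learners whose decisions depend on the registers only through tests of whether a register is zero.*

*Proof.* Let $A$ be the lower bound obtained above. For fixed coins and keys, run the learner symbolically, with $\mathcal F_0=\mathcal F$ and with the variables as formal indeterminates. Stop when the run ends, violates regularity, completes stage $g$, reaches $A$ operations, or is about to exceed $Q$ or $S$. The arguments of Sections 3–5 use only algebraic independence and characteristic zero, so they apply to this run.

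Consider the non-constant registers, and the differences $h(x)-f(x)$ for all hypotheses $h$ of the run and all $x\in W_g$. The number of these rational functions and their degrees are bounded independently of the coins and keys. Substitute for the variables independent random integers from a sufficiently large range. With probability at least $11/12$, all these functions are defined and the nonzero ones stay nonzero. In that event, the run on the resulting target over $\mathcal F$ follows the symbolic run.

So with probability at least $2/3-1/12-1/12=1/2$, the actual run has a correct output and follows a regular symbolic run. Such a symbolic run cannot complete all the stages with fewer than $A$ operations. Fix the keys and the integers by averaging. ■

Three questions remain open. Over two letters, there is a gap between $s^{5/2}$ and $s^3$ for learners that ask many more than $s^2$ queries. Our bounds do not grow with $m$, so they do not decide the conjecture of [5] that evaluating an MA on a single string takes about $s^2$ operations per letter; see [8] for recent work on evaluation. Finally, the method does not apply to finite fields.
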